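# Equivalent independent samples in nonparametric regression for clustered/longitudinal data with random covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel and spline estimators for clustered data can use the within-cluster correlation by smoothing pseudo-observations. We show that pseudo-observations determine what all estimators can achieve in mean integrated squared error. The regression function may range over any uniformly bounded class that is totally bounded in mean square; no smoothness or convexity is required. Suppose that the cluster size is fixed, the error density is regular and each pair of covariates in a cluster has a bounded joint density. Then every risk function attainable from $n$ clusters is attainable from a specified independent sample, and conversely, apart from factors arbitrarily close to one in risk and sample size and an additive term of order $(\log n)/n$. For normal errors, the precisions of the independent observations are the diagonal elements of the inverse covariance matrix. For the centred regression function the equivalence extends to growing clusters, provided that the covariates are independent and identically distributed and the errors are normal, with bounded variances and eigenvalues bounded away from zero. In that setting we obtain the exact minimax risk over periodic Sobolev classes, from small clusters to subexponentially large ones. The general equivalence is an existence result. For normal errors, independent covariates and fixed cluster size, we also show that convex penalised least squares estimators retain their independent-data average squared error when applied to pseudo-observations built from a sufficiently accurate pilot.

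*Some key words:* Comparison of experiments; Longitudinal data; Minimax efficiency; Mutual information; Nonparametric regression; Pinsker constant; Pseudo-observation; Seemingly unrelated kernel.

## 1. INTRODUCTION

How much a nonparametric regression estimator can gain from within-cluster correlation has been studied one method at a time. Lin & Carroll (2000) found that conventional kernel estimators gain nothing, whereas Welsh et al. (2002) found that splines do gain. Wang (2003) constructed a seemingly unrelated kernel estimator that also gains. Lin et al. (2004) explained the last two findings by showing that both estimators smooth the same pseudo-observations, in which each response is corrected by the residuals of the other members of its cluster. Related results were obtained for local polynomials by Chen & Jin (2005), for general likelihoods by Lin & Carroll (2006), for regression splines by Zhu et al. (2008) and for random forests by Young & Bühlmann (2025).

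Less is known about optimality. Lin et al. (2004) minimised the variance over working covariances for a given smoother and bandwidth. Chen et al. (2008) proved minimax efficiency among linear estimators of a smooth function. Comparisons with all estimators have mainly concerned rates of convergence (Efromovich, 1999; Yang, 2001; Cai & Yuan, 2011; Li, 2026). Rates cannot measure the value of the correlation for fixed cluster size and regular errors, because it then affects only the constant.

This leaves three questions. Can a nonlinear estimator extract more from the correlation than the pseudo-observations do? Is the same gain available for functions with jumps, shape constraints or compositional structure, for which linear smoothers may be unsuitable? What happens when the cluster size grows, a case raised in § 8 of Lin et al. (2004)?

We address these questions by comparing the sets of attainable risk functions. Section 2 defines an independent sample that idealises the pseudo-observations. In § 3 we show, for fixed cluster size, regular errors and bounded pairwise covariate densities, that this sample and the clustered sample have the same attainable integrated risks, to first order and up to $O\{(\log n)/n\}$. The result holds for every bounded function class on which uniformly consistent estimation is possible. Section 4 treats growing clusters with normal errors and independent covariates, and § 5 derives an exact minimax risk in that setting. Section 6 gives an explicit version for convex estimators, and § 7 discusses limitations. Proofs are in the Appendix.

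The proofs use several ideas from information theory. These are the relation between mutual information and mean squared error (Guo et al., 2005; Palomar & Verdú, 2006), perturbation by a weak extra sample (Montanari, 2008), replacement of observations one at a time (Korada & Montanari, 2011), and control of dependence by mutual information (Russo & Zou, 2016). Our main step, Lemma 1, pays for the replacement errors with a small increase in the extra sample. This removes the need to know the rate of convergence or the form of a good estimator.

## 2. THE CLUSTERED EXPERIMENT AND ITS INDEPENDENT COUNTERPART

### 2.1. *The model*

We observe $n$ independent and identically distributed clusters of size $m$, with

$$Y_{ij}=\theta(T_{ij})+\varepsilon_{ij}\qquad(i=1,\dots,n;\ j=1,\dots,m).\tag{1}$$

Put $N=nm$. For a generic cluster write $T=(T_1,\dots,T_m)$ and $Y=\theta(T)+\varepsilon$. The covariates take values in any standard Borel space. Let $P$ be the average of their $m$ marginal laws, and let $f_j\le m$ be the density of $T_j$ with respect to $P$. The norm of $L^2(P)$ is $\|\cdot\|$, and $\|g\|_0=\|g-\int g\,dP\|$. Throughout, $b\ge1$ and $\kappa\ge1$ are constants.

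*Condition* 1. The function $\theta$ belongs to a class $\Theta$ of measurable functions bounded in absolute value by $b$. For every $r>0$, the least number $K(r)$ of sets of $\|\cdot\|$-diameter at most $r$ that cover $\Theta$ is finite.

*Condition* 2. For $j\ne k$, the pair $(T_j,T_k)$ has a density $f_{jk}\le\kappa$ with respect to $P\times P$.

*Condition* 3. Given $T$, the errors have mean zero, variances at most $\kappa$ and a positive joint density $q(\cdot\mid T)$. The ratio $L_u=q(\varepsilon-u\mid T)/q(\varepsilon\mid T)$ is three times continuously differentiable in $u$. On $[-2b,2b]^m$, the quantities $L_u$ and $1/L_u$ and all partial derivatives of $L_u$ up to order three are bounded in absolute value by some $G=G(\varepsilon,T)$ with $E(G^5\mid T)\le\kappa$.

Condition 3 holds for normal errors whose covariance $\Sigma(T)$ has eigenvalues bounded away from zero and infinity. It also holds for such errors plus independent, bounded, centred random effects, and for multivariate $t$ errors with more than two degrees of freedom.

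### 2.2. *The decoupled experiment*

Denote one cluster $(T,Y)$ by $A$. Let $e_j$ be the $j$th coordinate vector, and define

$$B_j=\{T^{(j)},\ \theta(T^{(j)}_j)e_j+\varepsilon^{(j)}\},\qquad B=(B_1,\dots,B_m),$$

where the $(T^{(j)},\varepsilon^{(j)})$ are independent copies of $(T,\varepsilon)$. Thus $B_j$ is a single measurement of $\theta$, accompanied by the errors of the other members of its cluster. We call $B$ a decoupled cluster. A sample of $n$ decoupled clusters consists of $N$ independent measurements.

Suppose that $\varepsilon\sim N(0,\Sigma)$ independently of $T$, and let $\sigma^{jk}$ be the elements of $\Sigma^{-1}$. By sufficiency, $n$ decoupled clusters then reduce to the ordinary regression

$$Y^\circ_{ij}=\theta(T_{ij})+(\sigma^{jj})^{-1/2}Z_{ij},\tag{2}$$

with all covariates and all standard normal errors $Z_{ij}$ independent. Each observation in (2) has the law of a pseudo-observation in equation (13) of Lin et al. (2004), evaluated at the true function and covariance.

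### 2.3. *Equivalence in risk*

The risk of an estimator is $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$. Its shape risk is defined in the same way with $\|\cdot\|_0$.

DEFINITION. *We call $A$ and $B$ $(\alpha,\Delta)$-equivalent at $n$ if the following statement holds, and also holds with $A$ and $B$ interchanged. For every estimator $\hat\theta_B$ based on $n$ copies of $B$, there is an estimator $\hat\theta_A$ based on $\lceil(1+\alpha)n\rceil$ copies of $A$ such that*

$$R(\hat\theta_A,\theta)\le(1+\alpha)R(\hat\theta_B,\theta)+\Delta\qquad\text{for every }\theta\in\Theta.\tag{3}$$

The matching estimator may depend on $\Theta$ and on the laws of the covariates and errors. We write $R_A(n)$ and $R_B(n)$ for the minimax risks over $\Theta$.

## 3. EQUIVALENCE OF THE CLUSTERED AND DECOUPLED EXPERIMENTS FOR FIXED CLUSTER SIZE

Neither direction of (3) follows from sufficiency. For normal errors, $\Sigma^{-1}-\mathrm{diag}(\Sigma^{-1})$ has trace zero, so it has eigenvalues of both signs unless the errors are independent. Nevertheless, its effect on risk is uniformly small.

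THEOREM 1. *Assume Conditions 1–3. For every $\alpha\in(0,1)$ there are $r>0$ and $C<\infty$, depending only on $(\alpha,b,\kappa,m)$, such that $A$ and $B$ are $(\alpha,\Delta)$-equivalent at every $n\ge2$, with*

$$\Delta=C\,\frac{\log K(r)+\log n}{n}.$$

Taking suprema in (3), and letting first $n\to\infty$ and then $\alpha\to0$, gives the following.

COROLLARY 1. *Assume Conditions 1–3 for a fixed model and class. If $R_B(n)$ is regularly varying and $nR_B(n)/\log n\to\infty$, then $R_A(n)/R_B(n)\to1$.*

*Remark* 1. For normal errors, Theorem 1 says that the whole first-order value of the correlation is the replacement of $\mathrm{var}(\varepsilon_j)$ by $1/\sigma^{jj}$, the variance of $\varepsilon_j$ given the other errors. Whenever the risk is of larger order than $(\log n)/n$, this gain is attainable, and no estimator, however nonlinear or non-local, gains more. The conclusion applies even to classes whose minimax constant for independent data is unknown.

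*Remark* 2. Since (3) holds at every $\theta$, it compares Bayes risks for all priors on $\Theta$ and maximum risks over all subclasses simultaneously. Oracle inequalities and lower bounds on adaptation therefore transfer with the same remainder.

*Remark* 3. Finiteness of $K(r)$ excludes no bounded class that can be estimated uniformly consistently. Under Condition 3, the Kullback–Leibler divergence between any two members of $\Theta$ is $O(n)$. If $\Theta$ has an infinite separated subset, Fano's inequality then keeps the minimax risk away from zero.

*Remark* 4. The remainder cannot be $o(1/n)$ in general. For normal errors and an interval of constant functions, the two minimax risks are asymptotic to $(n1^{\mathrm T}\Sigma^{-1}1)^{-1}$ and $(n\,\mathrm{tr}\,\Sigma^{-1})^{-1}$, where $1$ is the vector of ones. When these differ, the local information about a constant differs, so the experiments are not asymptotically equivalent in Le Cam's sense on any class containing those functions.

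The error distribution need not be known. Let $\mathcal Q$ be a family of densities satisfying Condition 3 with a common $\kappa$. Suppose that it has $L_n$ members such that every $q\in\mathcal Q$ is within $n^{-2}$ of one of them in total variation, uniformly in $T$. Let $R_{B,q}(n)$ be the decoupled minimax risk when $q$ is known.

PROPOSITION 1. *Assume Conditions 1 and 2, and let $\alpha\in(0,1)$ and $n\ge2$. There is one estimator, based on $\lceil(1+\alpha)n\rceil$ clusters, whose maximum risk over $\Theta$ under every $q\in\mathcal Q$ is at most*

$$(1+\alpha)R_{B,q}(n)+C\{\log K(r)+\log L_n+\log n\}/n.$$

*Here $r$ and $C$ depend only on $(\alpha,b,\kappa,m)$.*

For normal errors with an unknown constant $\Sigma$, whose eigenvalues lie in a compact subset of $(0,\infty)$, we have $\log L_n=O(\log n)$. The order of the remainder is then unchanged.

## 4. EQUIVALENCE WHEN THE CLUSTER SIZE GROWS

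In large clusters a random intercept can prevent estimation of the level $\int\theta\,dP$ with squared error smaller than order $1/n$. As in work on long-memory errors (Efromovich, 1999; Yang, 2001), it is useful to separate level from shape.

*Condition* 4. The cluster size is $m\ge2$, the covariates $T_1,\dots,T_m$ are independent with law $P$, and $\varepsilon\sim N(0,\Sigma)$ is independent of $T$. The diagonal elements of $\Sigma$ are at most $\kappa$ and its eigenvalues are at least $1/\kappa$.

The largest eigenvalue may be of order $m$. Condition 4 therefore covers exchangeable correlation $\rho\in[0,1)$, uniformly in $m$. It also covers stationary errors whose spectral density is bounded below, including those with long memory.

THEOREM 2. *Assume Conditions 1 and 4. For every $\alpha\in(0,1)$ there are $r>0$ and $C<\infty$, depending only on $(\alpha,b,\kappa)$, such that models (1) and (2) are $(\alpha,\Delta)$-equivalent in shape risk at every $n\ge2$, with*

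$$\Delta=C\left\{\frac{\log K(r)+\log N}{N}+e^{-n/C}\right\}.$$

*Remark* 5. The constants do not depend on $m$. For a fixed class, $\Delta=O\{(\log N)/N\}$ whenever $\log m=o(n)$. The comparison is thus informative even when the shape risk is far below $1/n$.

## 5. THE EXACT MINIMAX RISK FROM SMALL TO LARGE CLUSTERS

Let $F(T)$ be the Fisher information matrix for location of $q(\cdot\mid T)$, and put

$$\eta_j(t)=f_j(t)E\{F_{jj}(T)\mid T_j=t\},\qquad\eta(t)=\sum_{j=1}^m\eta_j(t).$$

For normal errors with constant covariance, $\eta(t)=\sum_j\sigma^{jj}f_j(t)$. This is the function that appears in the optimal variance of Wang (2003). Let $W$ be an observation of $\eta^{1/2}\theta$ in standard Gaussian white noise on $L^2(P)$.

PROPOSITION 2. *If the diameters in Condition 1 are measured in the supremum norm, Theorems 1 and 2 also hold with $W$ in place of $B$.*

For independent data and smooth classes, white noise approximations and exact constants are well established; see Brown & Low (1996), Efromovich (1996) and Reiß (2008). We use Proposition 2 to import one such constant.

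Let $P$ be uniform on $[0,1]$ and let $p\ge1$ be an integer. Let $\Theta_0$ be the periodic Sobolev class of functions with $\int g=0$ and $\int(g^{(p)})^2\le Q$. When $\nu^{1/2}g$ is observed in white noise and $\nu\to\infty$, the minimax risk over $\Theta_0$ is asymptotic to $c_p\nu^{-2p/(2p+1)}$, where

$$c_p=\{Q(2p+1)\}^{1/(2p+1)}\left\{\frac{p}{\pi(p+1)}\right\}^{2p/(2p+1)}$$

(Pinsker, 1980; Tsybakov, 2009, Ch. 3).

COROLLARY 2. *Let $\Theta=\{c+g:|c|\le1,\ g\in\Theta_0\}$ and assume Condition 4 with fixed $\kappa$. Let $n\to\infty$, with $m$ and the known matrix $\Sigma$ varying arbitrarily subject to $\log m=o(n)$. Then*

$$R_A(n)=\{1+o(1)\}\left\{c_p\,(n\,\mathrm{tr}\,\Sigma^{-1})^{-2p/(2p+1)}+\frac1{n\,1^{\mathrm T}\Sigma^{-1}1}\right\}.\tag{4}$$

*Remark* 6. For fixed positive exchangeable correlation, the terms in (4) balance when $m$ is of order $n^{1/(2p)}$. Cai & Yuan (2011) found a transition of the same order for functional data. For the present model, (4) gives the constant below, at and above the transition.

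*Remark* 7. Condition 2 cannot be omitted from Theorem 1. Take normal errors, $m=2$, $T_1$ uniform on $[0,1)$ and $T_2=T_1+1$, and extend the functions of $\Theta_0$ periodically. A cluster reduces to one observation with precision $1^{\mathrm T}\Sigma^{-1}1$. Applying Proposition 2 to the two reduced experiments gives

$$R_A(n)/R_B(n)\to\{\mathrm{tr}\,\Sigma^{-1}/(1^{\mathrm T}\Sigma^{-1}1)\}^{2p/(2p+1)},$$

which need not equal one.

## 6. CONVEX ESTIMATORS APPLIED TO PSEUDO-OBSERVATIONS

The estimator in (3) is obtained from a minimax theorem. We now give an explicit transfer for a large family of methods. Let $V$ be a positive definite working covariance matrix, with inverse $(v^{jk})$. Let $\tilde\theta$ be a pilot function, treated as fixed because it is computed from other clusters. Following Lin et al. (2004), form

$$Y^*_{ij}=Y_{ij}+\sum_{k\ne j}\frac{v^{jk}}{v^{jj}}\{Y_{ik}-\tilde\theta(T_{ik})\}.$$

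Write $d=\theta-\tilde\theta$ and $s_j^2=(V^{-1}\Sigma V^{-1})_{jj}/(v^{jj})^2$. The $Y^*_{ij}$ are correlated, and the pilot contributes squared errors of order $\|d\|^2$. Both effects become much smaller once the cluster labels are discarded.

THEOREM 3. *Assume Condition 4, and let $|d|\le4b$, $n\ge2$ and $\omega\in(0,1)$. On an enlarged probability space there are variables $Y^\circ_{ij}$ with the following properties.*

(i) *The unordered samples $\{(T_{ij},Y^\circ_{ij}):i=1,\dots,n\}$, for $j=1,\dots,m$, have the joint law of $m$ independent random samples from the models $Y=\theta(T)+N(0,s_j^2)$, $T\sim P$.*

(ii) *For a constant $C$ depending only on $(b,\kappa,m,V)$,*

$$\frac1N\sum_{i,j}E(Y^*_{ij}-Y^\circ_{ij})^2\le C\left\{\|d\|^4+\Big(\int d\,dP\Big)^2+\omega^2\|d\|^2+\frac{(\log n)^2}{\omega n}\right\}.\tag{5}$$

Call a method convex if its fitted values minimise

$$\sum_{i,j}s_j^{-2}(y_{ij}-x_{ij})^2+\mathrm{pen}_T(x),\qquad x\in\mathbb R^N.$$

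The penalty is a closed proper convex function, which may depend on the covariates. It must be unchanged when observations with the same $j$ are relabelled. Smoothing splines, the lasso, trend filtering, and isotonic and convex regression all qualify, provided that tuning constants do not depend on the responses.

COROLLARY 3. *In the setting of Theorem 3, fix $m$, $\Sigma$ and $V$. Let $\rho_n$ be the expected average squared error at the design points of a convex method applied to the independent samples in* (i). *Suppose that $n\rho_n/(\log n)^2\to\infty$ and that the independent pilot satisfies*

$$E\|d\|^2=O(\rho_n),\qquad E\|d\|^4+E\Big(\int d\,dP\Big)^2=o(\rho_n).$$

*Then the same method applied to the $Y^*_{ij}$ has expected average squared error $\rho_n\{1+o(1)\}$.*

*Remark* 8. The Cauchy–Schwarz inequality gives $s_j^2\ge1/\sigma^{jj}$, with equality when $V=\Sigma$. For diagonal $V$ no pilot is needed and $s_j^2=\mathrm{var}(\varepsilon_j)$. The comparison of effective noise levels found for kernels and splines thus extends to these nonlinear methods, and one update of the pilot suffices.

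## 7. DISCUSSION

Under the stated conditions, first-order questions about integrated risk for clustered data reduce to questions about independent data. The reduction comes from the random placement of the other covariates in a cluster, and does not rely on smoothness of the regression function or on an equivalent kernel.

Theorems 1 and 2 do not concern pointwise risk, and they do not bound the computational cost of the matching estimator. Theorem 3 is constructive, but has stronger assumptions and is applied to error at the design points. For growing clusters we have not treated unknown covariances or covariances that depend on the observation times. Visits at fixed lags require a different comparison experiment, as Remark 7 shows.

## APPENDIX

### *Proofs*

A unit is an observation whose law depends on a parameter $\vartheta$, which determines $\theta$. Except in the proof of Proposition 1, $\vartheta=\theta$. All units are conditionally independent given $\vartheta$, and $A^k$ denotes $k$ copies of $A$.

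Priors have finite support unless stated otherwise. For data $\mathcal D$, let $I(\mathcal D)$ be the mutual information between $\vartheta$ and $\mathcal D$, and let $M(\mathcal D)$ be the Bayes risk. Let $M\le b^2$ be the Bayes risk without data. For shape risk, $\theta$ is replaced by its centred version in the definition of $M$. We write $\delta=\theta-E\theta$, where $E\theta$ is the prior mean. An inequality valid for all priors can be applied to posteriors and averaged; we use such conditional versions without further comment.

LEMMA 1. *Let $0<\alpha\le1/4$, $a>0$ and $\gamma\ge0$. Partition the parameter set into at most $e^h$ cells, and let $\Gamma$ be the cell containing $\vartheta$. Let $A$, $B$ and $S$ be units such that the laws of $A$ are dominated and $S$ can be simulated from $A$ without knowing $\vartheta$. Suppose that*

(a) *$I(S)\ge aM(S)$ for every prior;*

(b) *$I(S)\le(1+\alpha)aM$ for every prior supported in one cell;*

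(c) *$|I(A)-I(B)|\le\alpha^2aM+\gamma$ for every prior supported in one cell.*

*Then, for each estimator $\hat\theta_B$ based on $(B^n,\Gamma)$, there is an estimator $\hat\theta_A$ based on $n'=\lceil(1+6\alpha)n\rceil$ copies of $A$ such that, for all $\vartheta$,*

$$R(\hat\theta_A,\vartheta)\le(1+6\alpha)R(\hat\theta_B,\vartheta)+\Delta_0,\qquad\Delta_0=C\left(\frac{\gamma+h/n}{a}+b^2e^{-n/C}\right).$$

*The constant $C$ depends only on $\alpha$.*

*Proof.* Fix a prior. Let $X,Y,Z$ be independent Poisson counts with means $x,y,z$. Averaging over the counts, define

$$\Phi(x,y,z)=E\,I(A^X,B^Y,S^Z\mid\Gamma),\qquad\Psi(x,y,z)=E\,M(A^X,B^Y,S^Z,\Gamma).$$

For bounded $f$, the derivative of $Ef(X)$ in $x$ is $E\{f(X+1)-f(X)\}$. By the chain rule for information, the partial derivatives $\Phi_x,\Phi_y,\Phi_z$ are therefore the information in one further $A$, $B$ or $S$, given the same data and $\Gamma$. Conditions (b) and (c) give

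$$\Phi_z\le(1+\alpha)a\Psi,\qquad|\Phi_x-\Phi_y|\le\alpha^2a\Psi+\gamma.\tag{A1}$$

Now use (a), the identity $Ef(Z+1)=E\{Zf(Z)\}/z$, and the bound $\mathrm{pr}(Z<z/2)\le e^{-z/8}$. They give

$$\Phi_z\ge aE\{(Z/z)M(A^X,B^Y,S^Z,\Gamma)\}\ge\tfrac12a(\Psi-b^2e^{-z/8}).$$

Put $\nu=(1+\alpha)n$ and $\gamma'=\gamma+ab^2e^{-\alpha\nu/8}$. For $z\ge\alpha\nu$ it follows that

$$|\Phi_x-\Phi_y|\le2\alpha^2\Phi_z+\gamma'.\tag{A2}$$

Set

$$z_0=\alpha\nu,\qquad z_1=z_0+2\alpha^2\nu,\qquad z_2=z_1+\alpha\nu,\qquad z_3=z_2+2\alpha^2\nu.$$

By (A2), the derivative of $\Phi$ is at least $-\gamma'$ along each of the paths $(t,\nu-t,z_0+2\alpha^2t)$ and $(\nu-t,t,z_2+2\alpha^2t)$, for $0\le t\le\nu$. Hence

$$\Phi(\nu,0,z_1)\ge\Phi(0,\nu,z_0)-\nu\gamma',\qquad\Phi(\nu,0,z_2)\le\Phi(0,\nu,z_3)+\nu\gamma'.$$

Subtract, and use (A1) and the fact that $\Psi$ decreases in $z$. This yields

$$\Phi(\nu,0,z_2)-\Phi(\nu,0,z_1)\le\alpha\nu a(1+4\alpha)(1+\alpha)\Psi(0,\nu,0)+2\nu\gamma'.\tag{A3}$$

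Define $\Phi^*$ like $\Phi$, but without conditioning on $\Gamma$. Since $\Gamma$ is a function of $\vartheta$, we have $\Phi\le\Phi^*\le\Phi+h$. By (a) and monotonicity of the Bayes risk,

$$\Phi^*(\nu,0,z_2)-\Phi^*(\nu,0,z_1)\ge\alpha\nu a\,EM(A^X,S^{Z+1}),$$

where $X$ and $Z$ now have means $\nu$ and $z_2$. Together with (A3), this gives

$$EM(A^X,S^{Z+1})\le(1+6\alpha)\Psi(0,\nu,0)+\frac{2\nu\gamma'+h}{\alpha\nu a}.$$

We have $\nu+z_2\le(1+5\alpha)n$. Poisson tail bounds show that, outside events of probability at most $Ce^{-n/C}$, we have $X+Z+1\le n'$ and a count with mean $\nu$ is at least $n$. Since $S$ can be simulated from $A$ and all Bayes risks are at most $b^2$,

$$M(A^{n'})\le(1+6\alpha)M(B^n,\Gamma)+\Delta_0.\tag{A4}$$

It remains to pass from priors to risk functions. Projection onto the ball of radius $b$ in $L^2(P)$ does not increase loss, so we restrict all estimators to that ball. Let a probability measure $\mu$ dominate the laws of $A^{n'}$. The estimators based on $A^{n'}$ form a convex, weakly compact subset of $L^2\{\mu;L^2(P)\}$. On this set each risk is convex and norm-continuous, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) therefore allows us to interchange the minimum over $\hat\theta_A$ and the supremum over finitely supported priors $\pi$ in

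$$\int\{R(\hat\theta_A,\vartheta)-(1+6\alpha)R(\hat\theta_B,\vartheta)-\Delta_0\}\,d\pi(\vartheta).$$

By (A4) the common value is nonpositive. ∎

LEMMA 2. *Let $L_u$, for $u\in[-2b,2b]^m$, be the likelihood ratios of a family of densities with respect to its member at zero. Suppose that they have the smoothness and envelope of Condition 3, and let $F$ be the Fisher information at zero. For a mean-zero random parameter $U$ in this box, let $J(U)$ be the mutual information between $U$ and the observation, and put $w_j=EU_j^2$. Then, for $r\in(0,1]$,*

$$\Big|J(U)-\sum_jJ(U_je_j)-\sum_{j<k}F_{jk}EU_jU_k\Big|\le Cr\sum_jw_j+\frac Cr\sum_{j<k}(EU_j^2U_k^2+w_jw_k),\tag{A5}$$

$$|J(U_je_j)-F_{jj}w_j/2|\le CE|U_j|^3.\tag{A6}$$

*The constant depends only on $b$, $m$ and the bound on the fifth moment of the envelope.*

*Proof.* Let $E_0$ denote expectation at zero. Put $\psi(x)=x\log x-x+1$ and $\ell(u)=E_0\psi(L_u)$, and let $\bar L$ be the average of $L_U$ over $U$. Then

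$$J(U)=E\ell(U)-E_0\psi(\bar L).\tag{A7}$$

The third derivatives of $\psi(L_u)$ are bounded by $5G^5$, so those of $\ell$ are bounded. Also $\ell$ and its gradient vanish at zero, where its Hessian is $F$.

For any twice continuously differentiable $f$, changing one coordinate at a time gives

$$f(u)-f(0)-\sum_j\{f(u_je_j)-f(0)\}=\sum_{j<k}u_ju_k\bar f_{jk}(u),\tag{A8}$$

where $\bar f_{jk}(u)$ is an average of $\partial_j\partial_kf$ over points of the box with length at most $|u|$. Thus

$$\Big|\ell(u)-\sum_j\ell(u_je_j)-\sum_{j<k}F_{jk}u_ju_k\Big|\le C|u|\sum_{j<k}|u_ju_k|\le Cr|u|^2+\frac Cr\sum_{j<k}u_j^2u_k^2.$$

This deals with the first term of (A7).

For the second term we may take $m\ge2$ and $w_1\ge\dots\ge w_m$. Let $\bar L_j$ be the average of $L_{U_je_j}$. Since $EU=0$, Taylor's formula and (A8) give

$$|\bar L_j-1|\le Gw_j,\qquad|\bar L-1|\le CGw_1,\qquad|\bar L-\bar L_1|\le CG(w_1w_2)^{1/2}.$$

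All these averaged likelihood ratios are at least $1/G$, and $|\psi'(x)|\le G|x-1|$ for $x\ge1/G$. Hence $0\le\psi(\bar L_j)\le G^3w_j^2$, which is at most $G^3w_1w_2$ for $j\ge2$. Since $w_1\le4b^2$, we also have

$$|\psi(\bar L)-\psi(\bar L_1)|\le CG^3w_1(w_1w_2)^{1/2}\le CG^3(rw_1+w_1w_2/r).$$

Taking expectations proves (A5). Finally, (A6) follows from (A7), Taylor's formula for $\ell$, and $E_0\psi(\bar L_j)\le Cw_j^2\le CE|U_j|^3$. ∎

*Proof of Theorem* 1. We verify the conditions of Lemma 1 and replace $\alpha$ by $\alpha/6$ at the end.

Choose $j$ uniformly at random and let $S=(T_j,Y_j+\tau Z)$, where $Z$ is an independent standard normal variable and $j$ is not recorded. This unit can be simulated from either $A$ or $B$, and its covariate has law $P$. Put

$$\tau^2=(b^2+\kappa)/\alpha,\qquad a=\{2(b^2+\kappa+\tau^2)\}^{-1}.$$

Given the covariate value $t$, the response is $\theta(t)+\tau Z$ plus independent noise. The information in $\theta(t)+\tau Z$ is at most $\mathrm{var}\{\theta(t)\}/(2\tau^2)$. Thus $I(S)\le M/(2\tau^2)=(1+\alpha)aM$, which is (b).

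For (a), let $p_1$ be the density of the response given $(t,\vartheta)$, let $p_0$ be its prior mixture, and put $p_s=(1-s)p_0+sp_1$. Each $p_s$ has second moment at most $1/(2a)$, and the means of $p_1$ and $p_0$ differ by $\delta(t)$. Taylor's formula and the Cauchy–Schwarz inequality give

$$\int p_1\log\frac{p_1}{p_0}=\int_0^1(1-s)\int\frac{(p_1-p_0)^2}{p_s}\,dy\,ds\ge a\,\delta(t)^2.\tag{A9}$$

Averaging gives $I(S)\ge aM\ge aM(S)$.

For (c), take a prior on a set of diameter at most $r\le1$, so that $\|\delta\|\le r$. Subtract the prior mean from the responses and apply Lemma 2, given $T$, to $U=\delta(T)$. After averaging over $T$, the sum $\sum_jw_j$ becomes $mM$. By Condition 2, the averages of $EU_j^2U_k^2$ and $w_jw_k$ are at most $\kappa E\|\delta\|^4$ and $\kappa M^2$, and both are at most $\kappa r^2M$. Therefore

$$\Big|I(A)-\sum_jI(B_j)-E\langle\delta,\mathcal Z\delta\rangle\Big|\le CrM.$$

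Here $\mathcal Z$ is the operator on $L^2(P)$ with the bounded symmetric kernel

$$\tfrac12\sum_{j\ne k}f_{jk}(t,t')E\{F_{jk}(T)\mid T_j=t,\ T_k=t'\}.$$

It is the analogue of the Fredholm operator in equation (5) of Lin et al. (2004).

Lemma 2 also applies to $B$, with $U_j=\delta(T_j^{(j)})$. Its likelihood ratio is a product, and the product of the envelopes has conditional fifth moment at most $\kappa^m$. Its Fisher information is diagonal and its pair densities are at most $m^2$. Hence $|I(B)-\sum_jI(B_j)|\le CrM$.

The Hilbert–Schmidt norm of $\mathcal Z$ is at most $C$, so it has $k\le C/r^2$ eigenvalues exceeding $r$ in absolute value. Let $\phi_1,\dots,\phi_k$ be corresponding orthonormal eigenfunctions. Partition $\Theta$ into $K(r)$ sets of diameter at most $r$. Refine the partition so that each $\langle\theta,\phi_l\rangle$ varies by at most $n^{-1/2}$ on each cell. We may take

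$$h=\log K(r)+k\log(2bn^{1/2}+1).$$

For a prior on one cell, $|\langle\delta,\mathcal Z\delta\rangle|\le r\|\delta\|^2+Ck/n$, and so

$$|I(A)-I(B)|\le CrM+Ck/n.\tag{A10}$$

Choose $r$ with $Cr\le\alpha^2a$. Lemma 1 now applies in both directions. ∎

*Proof of Proposition* 1. Let $q_1,\dots,q_{L_n}$ be the approximating densities, and take $\vartheta=(\theta,l)$. Partition first by $l$, and then as in the preceding proof for $q_l$. This adds $\log L_n$ to the bound on $h$. Conditions (b) and (c) are unchanged, because the error law is fixed within a cell. The argument for (A9) uses only the conditional means and second moments, so (a) also holds.

The label $\Gamma$ reveals $l$. We may therefore take $\hat\theta_B$ in Lemma 1 to be within $1/n$ of minimax for $q_l$. This proves the bound at each $q_l$.

Replacing $q_l$ by a density within $n^{-2}$ changes the law of either sample by at most $C/n$ in total variation. Losses are at most $4b^2$, so both the risk of our estimator and $R_{B,q}(n)$ change by at most $C/n$. ∎

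LEMMA 3. *Let $\xi_1,\dots,\xi_m$ be independent and identically distributed, with mean zero, variance $v$ and $|\xi_j|\le4b$. Let $H$ be symmetric with operator norm at most $\kappa$.*

(i) *There are $\lambda_0>0$ and $C$, depending only on $(b,\kappa)$, such that, for $|\lambda|\le\lambda_0$,*

$$\log E\exp\{\lambda(\xi^{\mathrm T}H\xi-v\,\mathrm{tr}\,H)\}\le C\lambda^2mv.$$

(ii) *For each $\lambda\ge1$ there is $r>0$, depending only on $(\lambda,b,\kappa)$, such that $\log E\exp(\pm\lambda\xi^{\mathrm T}H\xi)\le mv$ whenever $H$ has zero diagonal and $v\le r^2$.*

*Proof.* Suppose that $Ee^{t\xi_1}\le e^{wt^2/2}$ for all $t$. Let $H_0$ have zero diagonal and norm at most $2\kappa$, and let $\xi'$ be an independent copy of $\xi$. The decoupling inequality states that $Ef(\xi^{\mathrm T}H_0\xi)\le Ef(4\xi^{\mathrm T}H_0\xi')$ for convex $f$ (Vershynin, 2018, Theorem 6.1.1). It gives

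$$Ee^{\lambda\xi^{\mathrm T}H_0\xi}\le Ee^{32\kappa^2\lambda^2w|\xi'|^2}\le e^{64\kappa^2\lambda^2wmv},\tag{A11}$$

provided that $512\kappa^2\lambda^2wb^2\le1$. The last step uses $e^x\le1+2x$ on $[0,1]$.

By Hoeffding's lemma we can always take $w=16b^2$. The diagonal part $\sum_jH_{jj}(\xi_j^2-v)$ is a sum of independent, bounded, centred terms with variances at most $Cv$. Its log moment generating function is thus at most $C\lambda^2mv$ for small $|\lambda|$. Combining the two parts by the Cauchy–Schwarz inequality proves (i).

For (ii), any $w>0$ is admissible once $v\le w\exp(-32b^2/w)$. Indeed, if $|t|\ge8b/w$ then $t\xi_1\le wt^2/2$. Otherwise,

$$Ee^{t\xi_1}\le1+\tfrac12vt^2\exp(32b^2/w)\le e^{wt^2/2}.$$

Now take $w$ sufficiently small in (A11). ∎

*Proof of Theorem* 2. Here $M$ refers to shape risk. For a positive semidefinite matrix $\Lambda$, define the unit

$$A_\Lambda=\{T,\ \Lambda^{1/2}\theta(T)+Z\},\qquad Z\sim N(0,I_m).$$

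Put $\Omega=\Sigma^{-1}$ and $D=\mathrm{diag}(\Omega)$. By sufficiency, $A$ and $B$ may be identified with $A_\Omega$ and $A_D$. Also $A_{\Lambda'}$ can be simulated from $A_\Lambda$ whenever $\Lambda'\le\Lambda$. Condition 4 gives $\Omega\le\kappa I_m$ and $\kappa^{-1}I_m\le D\le\kappa I_m$.

Let $\theta'$ be drawn from the posterior given $A_\Lambda$, conditionally independently of $\theta$. Put

$$g=\theta-\theta',\qquad\xi=g(T)-\Big(\int g\,dP\Big)1,\qquad v=\|g\|_0^2,$$

so that $Ev=2M(A_\Lambda)$.

For a bounded random vector $X$, the gradient in positive definite $\Lambda$ of the information in $\Lambda^{1/2}X+Z$ is half the expected posterior covariance of $X$ (Palomar & Verdú, 2006). The corresponding identity along the ray $t\Lambda$ also holds for singular $\Lambda$ (Guo et al., 2005). Apply these facts given $T$, and note that the expected posterior covariance decreases along the ray. We obtain

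$$\tfrac14E\{g(T)^{\mathrm T}\Lambda g(T)\}\le I(A_\Lambda)\le\tfrac12E\{\delta(T)^{\mathrm T}\Lambda\delta(T)\},\tag{A12}$$

and, for positive definite $\Lambda$ and symmetric $H$,

$$\frac{d}{dt}I(A_{\Lambda+tH})\Big|_{t=0}=\tfrac14E\{g(T)^{\mathrm T}Hg(T)\}.\tag{A13}$$

The function $g$ depends on $T$. To control this dependence, write $I(\cdot\,;\cdot)$ for the mutual information between two variables. Since $\theta$ is independent of $T$, and $(\theta',A_\Lambda)$ has the law of $(\theta,A_\Lambda)$,

$$I(\theta,\theta';T)=I(\theta';T\mid\theta)\le I(\theta';\theta,T)\le I(\theta';A_\Lambda)=I(A_\Lambda).$$

For probability measures $\mu$ and $\mu_0$ and bounded $f$, the variational inequality states that $\int f\,d\mu\le\mathrm{KL}(\mu,\mu_0)+\log\int e^f\,d\mu_0$. Applying it to the law of $T$ given $(\theta,\theta')$ gives

$$Ef(g,T)\le I(A_\Lambda)+E\log\int e^{f(g,t)}\,dP^m(t).\tag{A14}$$

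Inside the last integral $g$ is fixed, so Lemma 3 applies.

*Conditions* (a) *and* (b). Let

$$\Omega_0=\Omega-\Omega11^{\mathrm T}\Omega/(1^{\mathrm T}\Omega1).$$

Then $0\le\Omega_0\le\Omega$ and $\Omega_01=0$. For $k\ne j$ we have $(e_j-e_k)^{\mathrm T}(e_j-c1)=1$, so the Cauchy–Schwarz inequality gives

$$(\Omega_0)_{jj}=\min_c\,(e_j-c1)^{\mathrm T}\Omega(e_j-c1)\ge\frac1{\mathrm{var}(\varepsilon_j-\varepsilon_k)}\ge\frac1{4\kappa}.$$

Take $S=A_{u^2\Omega_0}$ with $0<u\le\min(\lambda_0,1/\kappa)$. It can be simulated from both $A$ and $B$. By (A12),

$$I(S)\le\tfrac12u^2\,\mathrm{tr}(\Omega_0)M.$$

With $\Lambda=u^2\Omega_0$, inequality (A14) and Lemma 3(i) at $\lambda=-u$ give

$$E(\xi^{\mathrm T}\Omega_0\xi)\ge2\{\mathrm{tr}(\Omega_0)-Cum\}M(S)-I(S)/u.$$

Insert this in the lower bound in (A12), and use $\mathrm{tr}(\Omega_0)\ge m/(4\kappa)$. Then

$$(1+u/4)I(S)\ge\tfrac12u^2(1-4\kappa Cu)\,\mathrm{tr}(\Omega_0)M(S).$$

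For sufficiently small $u$, depending only on $(\alpha,b,\kappa)$, conditions (a) and (b) therefore hold with

$$a=\frac{u^2\,\mathrm{tr}(\Omega_0)}{2(1+\alpha)}\ge\frac{u^2m}{16\kappa}.$$

*Condition* (c). Fix $\lambda\ge1$ and take $r$ from Lemma 3(ii). Use cells of diameter at most $r$ on which $\int\theta\,dP$ varies by at most $1/N$. We may take $h=\log K(r)+\log(2bN+1)$.

Let the prior be supported in one cell. Put $H=\Omega-D$, which has zero diagonal and norm at most $\kappa$, and let $\Lambda=D+tH$ with $0\le t\le1$. By (A12),

$$I(A_\Lambda)\le\tfrac12\kappa m(M+N^{-2}).$$

Since $v\le r^2$ and $Ev\le2M$, inequality (A14) and Lemma 3(ii) give

$$|E(\xi^{\mathrm T}H\xi)|\le\{I(A_\Lambda)+2mM\}/\lambda.$$

Moreover $|\int g\,dP|\le1/N$, so $|g(T)^{\mathrm T}Hg(T)-\xi^{\mathrm T}H\xi|\le Cm/N$. Integrating (A13) over $t$ yields

$$|I(A)-I(B)|\le CmM/\lambda+C/n,\tag{A15}$$

where $C$ depends only on $(b,\kappa)$. Choose $\lambda$ so that $C/\lambda\le\alpha^2u^2/(16\kappa)$. Then (c) holds with $\gamma=C/n$, and $(\gamma+h/n)/a\le C(1+h)/N$. Apply Lemma 1 in both directions and replace $\alpha$ by $\alpha/6$. ∎

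*Proof of Proposition* 2. Use the preceding partitions, starting from sets of supremum diameter at most $r\le1$. By sufficiency, $W$ is equivalent to independent observations $W_1,\dots,W_m$ of $\eta_1^{1/2}\theta,\dots,\eta_m^{1/2}\theta$ in white noise.

For a prior on one cell, put $i_j=\frac12E\int\eta_j\delta^2\,dP$. By (A6), $|I(B_j)-i_j|\le CrE\|\delta\|^2$. The difference $i_j-I(W_j)$ is the Kullback–Leibler divergence of the mixture law of $W_j$ from its law at $\delta=0$. It is nonnegative and at most the chi-squared divergence,

$$E\exp\Big(\int\eta_j\delta\delta'\,dP\Big)-1\le C(E\|\delta\|^2)^2\le CrE\|\delta\|^2.$$

Here $\delta'$ is an independent copy of $\delta$, and the linear term vanishes because $E\delta=0$. Under Condition 4 these constants do not involve $m$, since $B_j$ is one normal observation with precision in $[1/\kappa,\kappa]$.

Replace the $B_j$ by the $W_j$ one at a time, conditioning on the other components. Posteriors remain in the cell and their average variance does not exceed the prior variance. Hence

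$$|I(B)-I(W)|\le CrmE\|\delta\|^2\le CrmM+C/n$$

in both settings. Together with (A10) or (A15), this gives (c) for the pair $(A,W)$, with a coefficient of $mM$ as small as we please.

To match $W$ by $A$, use the earlier unit $S$. For the reverse direction, differentiating $E(\varepsilon_jL_u\mid T)=u_j$ and applying the Cauchy–Schwarz inequality gives $F_{jj}\ge1/\kappa$. Thus $\eta\ge m/\kappa$. Let $S$ be an observation of $(m/\kappa)^{1/2}\theta$ in white noise, with $\theta$ centred in the case of shape risk. It can be simulated from $W$. The identity of Guo et al. (2005) gives $aM(S)\le I(S)\le aM$ with $a=m/(2\kappa)$, so Lemma 1 applies. ∎

*Proof of Corollary* 2. Both $\Theta_0$ and $\Theta$ are bounded and totally bounded in the supremum norm. Here $\eta=\mathrm{tr}\,\Omega$ is constant and lies between $m/\kappa$ and $\kappa m$, and the centred part of $W$ does not involve $c$. Proposition 2 and Pinsker's theorem show that the minimax shape risk over either class is asymptotic to the first term in (4). Total loss is shape loss plus squared error for $c$.

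For the lower bound, give $c$ the density $\cos^2(\pi c/2)$ on $[-1,1]$, independently of a finitely supported prior for $g$. Revealing $c$ can only reduce the Bayes shape risk. By the minimax argument in Lemma 1, the supremum of the reduced risk over priors is the minimax shape risk on $\Theta_0$. Revealing $g$ leaves a normal location problem with information $n1^{\mathrm T}\Omega1\ge n/\kappa$. The van Trees inequality (Gill & Levit, 1995) bounds its Bayes risk below by $(n1^{\mathrm T}\Omega1+\pi^2)^{-1}$. Adding the two bounds gives the lower bound in (4).

For the upper bound, estimate the shape by an asymptotically minimax estimator using all clusters. From the first $n_1=\lceil\alpha n\rceil$ clusters, also form a centred estimator $\tilde g$ whose maximum risk tends to zero. With $w=\Omega1/(1^{\mathrm T}\Omega1)$, put

$$\hat c=(n-n_1)^{-1}\sum_{i>n_1}w^{\mathrm T}\{Y_i-\tilde g(T_i)\}.$$

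Given $\tilde g$, this is unbiased for $c$. Since $|w|^2\le\kappa/(1^{\mathrm T}\Omega1)$,

$$E(\hat c-c)^2\le\frac{1+\kappa E\|\tilde g-g\|^2}{(n-n_1)\,1^{\mathrm T}\Omega1}.$$

Let $n\to\infty$ and then $\alpha\to0$. ∎

*Proof of Theorem* 3. Put $d_0=d-\int d\,dP$. Partition the covariate space into bins. One bin is $\{|d_0|\le n^{-1/2}\}$. On each other bin, $d_0$ has one sign and

$$(1+\omega)^ln^{-1/2}<|d_0|\le(1+\omega)^{l+1}n^{-1/2}$$

for some integer $l\ge0$. There are at most $C(\log n)/\omega$ bins. Let $g$ be the conditional mean of $d_0$ given the bin. Then $\int g\,dP=0$, $\|g\|\le\|d\|$ and $|d_0-g|\le\omega|d_0|+2n^{-1/2}$. Define

$$\zeta_{ij}=\frac{(V^{-1}\varepsilon_i)_j}{v^{jj}}+\sum_{k\ne j}\frac{v^{jk}}{v^{jj}}g(T_{ik}).$$

It follows that

$$E\{Y^*_{ij}-\theta(T_{ij})-\zeta_{ij}\}^2\le C\Big\{\Big(\int d\,dP\Big)^2+\omega^2\|d\|^2+n^{-1}\Big\}.\tag{A16}$$

Group the observations by their position $j$ and the bin containing $T_{ij}$. For each group, draw a fresh independent $N(0,s_j^2)$ sample of the same size. Assign its values to the members of the group in the rank order of their $\zeta_{ij}$. Call the assigned values $\zeta^\circ_{ij}$, and set $Y^\circ_{ij}=\theta(T_{ij})+\zeta^\circ_{ij}$.

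The assignment depends on the covariates only through their bins. Given all bin labels, errors and fresh samples, the $T_{ij}$ are independent, each with the law $P$ conditioned on its bin. Given the labels, the unordered pairs $(T_{ij},\zeta^\circ_{ij})$ in a group therefore form a random sample from the product of that conditional law and $N(0,s_j^2)$, independently across groups. The labels are themselves independent and identically distributed. This proves (i).

Let $\mathcal W$ be the quadratic Wasserstein distance. We use two known bounds. First, for any law $\mu$,

$$\mathcal W^2\{\mu,N(0,s^2)\}\le2s^2\,\mathrm{KL}\{\mu,N(0,s^2)\}$$

(Talagrand, 1996). Secondly, the expected squared distance between $N(0,s^2)$ and the empirical law of $k$ independent draws from it is at most $Cs^2k^{-1}\log(k+1)$ (Bobkov & Ledoux, 2019, Corollary 6.14).

Fix $j$ and condition only on the bins of $T_{1j},\dots,T_{nj}$. The $\zeta_{ij}$ are then independent copies of $s_jZ+U$, where $Z$ is standard normal and $U$ is an independent, bounded, centred variable with $EU^2\le C\|d\|^2$. With $U'$ an independent copy of $U$, the chi-squared divergence of this law from $N(0,s_j^2)$ is

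$$E\exp(UU'/s_j^2)-1\le C\|d\|^4.$$

By the first bound, the $\zeta_{ij}$ can be coupled with independent $N(0,s_j^2)$ variables at mean squared cost $C\|d\|^4$ each.

Rank matching attains the Wasserstein distance between two empirical laws on the line. The triangle inequality and the second bound thus show that a group of size $k$ contributes at most $C\{k\|d\|^4+\log(k+1)\}$ to $E\sum_i(\zeta_{ij}-\zeta^\circ_{ij})^2$. Summing over groups and using (A16) proves (5). ∎

*Proof of Corollary* 3. The fitted values are a proximal map of the responses. They are therefore nonexpansive in the weighted Euclidean norm, and Lipschitz in the unweighted norm with a constant free of $n$. The average squared error depends only on the $m$ unordered samples, so its expectation at $Y^\circ$ is $\rho_n$.

By Minkowski's inequality, the square roots of the risks at $Y^*$ and $Y^\circ$ differ by at most a constant times the square root of the expected right-hand side of (5). This is $o(\rho_n^{1/2})$ if $\omega\to0$ slowly enough that $(\log n)^2/(\omega n\rho_n)\to0$. ∎
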